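\documentclass{elsart}
\usepackage{amsmath,amssymb}

\begin{document}
\newcommand{\Zf}{\mathbb{Z}}
\newcommand{\myem}[1]{{\bf #1}}
\newcommand{\snd}[1]{{!}#1}
\newcommand{\rcv}[1]{{?}#1}
\newtheorem{theorem}{{\bf Theorem}}[section]
\newtheorem{lemma}[theorem]{{\bf Lemma}}
\newtheorem{property}[theorem]{{\bf Property}}
\newtheorem{corollary}[theorem]{{\bf Corollary}}
\newenvironment{proof}{\begin{trivlist}\item\noindent{\bf Proof:}\ }
                      {\hfill\rule{5pt}{5pt}\end{trivlist}}

\begin{frontmatter}
\title{On the Decidability of Buffer Allocation for Message Passing
Programs on Meshes of Every Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A message passing program is written once and then run on machines of
many sizes.  Its buffer requirement should therefore be a number $k$
that prevents deadlock at every size.  We ask whether this number can
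be found for stencil codes, in which all processes of a mesh without
wrap-around execute the same finite list of sends and receives.  Such
a code has no loops, branches, data, or wildcard receives.

With receive side buffers, in two or more dimensions, it cannot.  For
one fixed stencil of 29 offsets it is undecidable, given a code and
$k$, whether $k$ buffers per process are safe on all meshes, and the
least such $k$ cannot be approximated within any computable function.
In one dimension the problem is decidable.  With send side or channel
buffers the least $k$ is computable in every dimension, and for fixed
dimension the time is polynomial in the length of the code and the
radius of its stencil.  The same holds for receive side buffers if
each receiver may admit messages in a precomputed order.  We also
prove the conjecture of Brodsky, Pedersen and Wagner that a send side
buffer assignment for a single system can be verified in polynomial
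time.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An MPI program that relies on buffering may complete on one machine
and deadlock on another.  The notion of $k$-safety is meant to settle
in advance where such a program can run: a program is $k$-safe if no
execution with $k$ buffers per process deadlocks.  Brodsky, Pedersen
and Wagner~\cite{BPW} studied the cost of determining the buffer
requirement of one communication graph, that is, of one program on one
number of processes.  However, a portable program has a different
graph for each machine size.  What its author needs is a value of $k$
that is valid for all of them.

We investigate whether such a value can be computed.  To separate the
effect of the buffers from the difficulty of analyzing programs in
general, we remove everything else from the program.  A \emph{stencil
code} is a finite list of sends and receives, each addressed by a
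constant offset.  Every process of a $d$-dimensional mesh executes
this list once, skipping the operations whose partner lies outside the
mesh.  A halo exchange is the standard example.  We consider two
problems.  The Mesh Buffer Sufficiency Problem (MBSP) is to decide
whether a given code is $k$-safe on every mesh.  The Mesh Buffer
Allocation Problem (MBAP) is to find the least such $k$.

The answer depends on where the buffers are placed: at the receiver,
at the sender, or on the channel.  Only in the first case do several
processes compete for a buffer.  Suppose that two processes with one
buffer each send to one another before receiving.  The exchange
succeeds, unless early messages from other processes have already
taken both buffers.  This is called \emph{buffer stealing}
in~\cite{BPW}, where it is shown to make the verification of a single
graph $\mathbf{coNP}$-complete.

We show that, across machine sizes, buffer stealing alone makes the
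buffer requirement uncomputable.  With receive side buffers and $d \geq
2$, MBSP is undecidable for one fixed set of 29 offsets of radius~8;
the code and $k$ form the input.  Moreover, no algorithm can
distinguish a code that is safe on all meshes with $k$ buffers from
one that needs more than $g(k)$, for any computable function $g$.  In
contrast, both problems are solvable for $d=1$.  With send side or
channel buffers they are solvable in every dimension, because one
execution on one mesh gives the answer for all meshes.  For fixed $d$
the size of this mesh is polynomial in the length and radius of the
code.  Finally, the receive side becomes as easy as the send side if
receivers may admit messages in a precomputed order.

\section{Related Work}

Our model of execution is that of Brodsky, Pedersen and
Wagner~\cite{BPW}, who build on the $k$-buffer correctness of
Bruck~{\it et~al.}~\cite{Bruck}.  They prove that minimizing the total
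number of buffers for one graph is $\mathbf{NP}$-hard under each
placement.  They also prove that verifying an assignment is
$\mathbf{coNP}$-complete for receive side buffers and polynomial for
channel buffers, and they conjecture that it is polynomial for send
side buffers.  Pedersen, Brodsky and Sampson~\cite{PBS} obtain upper
bounds for one graph by dividing it into epochs.  Lohrey and
Muscholl~\cite{LM} study channel bounds for message sequence charts.

Programs without wildcard receives are usually regarded as the easy
case of verification.  When channels do not share storage, one
interleaving represents all others; this goes back to Kahn~\cite{Kahn}
and Keller~\cite{Keller}, and was developed for MPI by Siegel and
Avrunin~\cite{SA}.  Our proof of the send side conjecture is an
argument of this kind, and its obstructions resemble the generalized
cycles of AND/OR scheduling~\cite{MSS}.  Recently,
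Siegel~\cite{Siegel} verified such programs for all numbers of
processes from annotations supplied by the user.  That work treats
unbounded, synchronous, and unspecified buffering, but not a pool of
$k$ shared buffers.

Verification for all numbers of processes is undecidable in
general~\cite{AK}, even for rings of identical finite state
machines~\cite{Suzuki}.  In those reductions the processes simulate a
machine by branching on what they store or receive.  In a stencil code
the processes make no decisions and the messages have no content.

Stencil codes are closer to the uniform recurrence equations of Karp,
Miller and Winograd~\cite{KMW}, where a circular dependency is a
closed walk of weight zero in a graph with vector weights.  Such walks
can be detected in polynomial time~\cite{KS}, and the channel case of
our problem is essentially of this form.  Send side pools lead instead
to a game on such a graph, to which we apply a theorem of
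Jurdzi\'nski, Lazi\'c and Schmitz~\cite{JLS}.

Our undecidability proof starts from the ouroboros problem for Wang
tiles, studied by Ebbinghaus~\cite{Ebb} and Kari~\cite{Kari}.  It also
uses the fact that the vertices of a de Bruijn graph can be ordered so
that every letter acts monotonically, which is familiar from text
indexing~\cite{GMS}.

\section{Definitions}\label{sec:defs}

A \myem{system} consists of finitely many processes, each with a
finite sequence of \myem{events}.  The events are paired into
\myem{messages}; a message consists of a send in one process and the
matching receive in another.  Each message belongs to a \myem{pool} of
buffers.  This is the pool of its receiver in the \myem{receive side}
scheme, the pool of its sender in the \myem{send side} scheme, and the
pool of the ordered pair of the two in the \myem{channel} scheme.  A
\myem{buffer assignment} gives each pool a nonnegative capacity.

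\subsection{States and Executions}

A \myem{state} is a set of events that contains a prefix of each
process, and that contains the send of every receive in it.  An
unfinished process is \myem{at} its first event outside the state.  A
message is \myem{in transit} if its send is in the state and its
receive is not.  The \myem{load} of a pool is the number of its
messages in transit.  A state is \myem{valid} if no load exceeds the
capacity, and a pool is \myem{full} if its load equals its capacity.

A \myem{move} leads from a valid state to a valid state by adding
either one event or both events of one message.  Thus a move is a
buffered send, which needs a pool that is not full; a receive of a
message in transit; or a \myem{rendezvous}, which needs no buffer but
requires the two processes to be at the matching events.  An
\myem{execution} is a maximal sequence of moves from the empty state.
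It \myem{completes} if it ends with all events, and \myem{deadlocks}
otherwise.  A valid state that lacks some event and admits no move is
\myem{dead}.  A system is \myem{safe} if every execution completes,
and \myem{$k$-safe} if it is safe when every capacity is $k$.  This is
the colouring game of~\cite{BPW} with the intermediate yellow stages
suppressed.

\subsection{Stencil Codes}

A \myem{stencil code} of dimension $d$ is a finite word $P$ over the
operations $\snd{a}$ and $\rcv{a}$, where the \myem{offset} $a$ is a
nonzero vector in $\Zf^d$.  For each $a$, the operations $\snd{a}$ and
$\rcv{a}$ occur equally often.  The set of offsets in $P$ is its
\myem{stencil}.  We write $L$ for the length of $P$, and $\rho$ for
its \myem{radius}, the largest absolute value of a coordinate of an
offset.

On the \myem{mesh} of side $m$ the processes are the points of
$\{1,\ldots,m\}^d$, and each of them executes $P$.  In process $v$ the
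operation $\snd{a}$ sends to $v+a$, and $\rcv{a}$ receives from $v-a$.
An operation whose partner is outside the mesh is omitted, as with
{\tt MPI\_PROC\_NULL}.  The $i$th $\snd{a}$ of $v$ is matched with the
$i$th $\rcv{a}$ of $v+a$, so all channels are first-in first-out.

A code is \myem{$k$-portable} if it is $k$-safe on every mesh.  The
\myem{Mesh Buffer Sufficiency Problem} (MBSP) is to decide, given $P$
and $k$, whether $P$ is $k$-portable.  The \myem{Mesh Buffer
Allocation Problem} (MBAP) is to compute $\kappa(P)$, the least such
$k$, or $\infty$ if there is none.  Every pool has fewer than $L$
messages, so all values $k \geq L$ behave alike.  Hence MBAP reduces
to $L+1$ instances of MBSP.

\section{Useful Lemmas}

Lemma~\ref{lem:ring} describes the circular waits in a dead state.
Lemma~\ref{lem:trap} characterizes deadlock when no two senders share
a pool.  Lemma~\ref{lem:meet} shows that, with receive side buffers,
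we need not check whether a dead state is reachable.

In a dead state, an unfinished process \myem{waits for} the process
that owns the event matching its current event.  A cycle of this
relation is a \myem{ring}.

\begin{lemma}[The Ring Lemma]\label{lem:ring}
In a dead state the following hold.
\begin{enumerate}
\item[(a)] If $v$ waits for $w$, then $w$ is at or before the matching
      event.  In particular, there is a ring.
\item[(b)] If $v$ is at a send, then the pool of that message is full.
\item[(c)] In a stencil code, $v$ cannot be at $\snd{a}$ while $v+a$
      is at $\rcv{a}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A receive cannot be executed before its send, and a process at the
receive of a message in transit can move.  Thus every unfinished
process waits for an unfinished process, which gives~(a).  If the pool
in~(b) were not full, the send could be buffered.  In~(c), either a
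message is in transit from $v$ to $v+a$ and can be received, or the
two events match and a rendezvous is possible.
\end{proof}

A \myem{trap} is a nonempty set $X$ of events such that each $e \in X$
satisfies at least one of the following conditions.
\begin{enumerate}
\item[(T1)] The event preceding $e$ in its process is in $X$.
\item[(T2)] The event $e$ is a receive whose send is in $X$.
\item[(T3)] The event $e$ is a send, the event preceding its receive
      is in $X$, and at least $b$ earlier sends of the same process
      and pool have their receives in $X$, where $b$ is the capacity
      of the pool.
\end{enumerate}

\begin{lemma}[The Trap Lemma]\label{lem:trap}
In the send side and channel schemes, every execution completes if
there is no trap, and no execution completes if there is one.
\end{lemma}
\begin{proof}
Suppose that an execution deadlocks, and let $X$ be the set of
unexecuted events.  An event of $X$ that is not the current event of
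its process satisfies (T1).  A current receive satisfies (T2) by
Lemma~\ref{lem:ring}(a).  For a current send, no rendezvous is
possible, so the event preceding its receive is in $X$.  Its pool is
full, and all messages of the pool have the same sender.  Hence it
satisfies (T3), and $X$ is a trap.

Conversely, let $X$ be a trap, and suppose that some execution adds an
event of $X$.  Consider the first move that does so.  Let $e$ be that
event, choosing the send if the move adds two events of $X$.  Then
neither (T1) nor (T2) holds for $e$, so (T3) does.  The event
preceding the receive of $e$ is unexecuted, so the move is not a
rendezvous.  At least $b$ messages of the pool are in transit, so it
is not a buffered send.  This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:meet}
In the receive side scheme, a system is unsafe if and only if it has a
dead state.
\end{lemma}
\begin{proof}
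First, the intersection of two valid states $X$ and $Y$ is a valid
state.  It is clearly a state.  Consider a process $v$, and assume
that its prefix in $X$ is no longer than its prefix in $Y$.  Every
message in transit to $v$ in $X \cap Y$ is then in transit in $X$, so
the load of $v$ is within its capacity.

Now let $X$ be dead.  If no execution completes, the system is unsafe.
Otherwise, let $Y_0, Y_1, \ldots$ be the states of a completing
execution.  Consecutive states $X \cap Y_i$ are equal or differ by a
move, and they lead from the empty state to $X$.  Thus some execution
deadlocks.  The other direction is immediate.
\end{proof}

\section{Buffer Allocation on Meshes with Receive Side Buffers}

In this section every process has one pool, which holds the messages
addressed to it.  We speak of the load of a process, and of a process
being full.

\subsection{The Mesh Buffer Sufficiency Problem}

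A Wang tile is a unit square with coloured sides.  An \myem{ouroboros}
for a finite set $W$ of Wang tiles is a simple cycle of the grid
$\Zf^2$, of length at least four, with a tile of $W$ on each of its
cells, such that consecutive tiles agree on their common side.  No
condition is imposed on other adjacent cells.  We use the following
result, in the form stated in~\cite[Theorem~1]{AB}.

\begin{theorem}[Ebbinghaus~\cite{Ebb}, Kari~\cite{Kari}]\label{thm:ouro}
Deciding whether a finite set of Wang tiles has an ouroboros is
$\Sigma^0_1$-complete.
\end{theorem}

Our main theorem reduces this problem to MBSP with an arbitrarily
large gap.  Note that the number $c$ does not depend on $K$.

\begin{theorem}\label{thm:main}
There is a set $S \subset \Zf^2$ of 29 offsets, of radius 8, with the
following property.  From a finite set $W$ of Wang tiles one can
compute an integer $c$, and from $W$ and any integer $K \geq 1$ a code
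$P$ with offsets in $S$, such that in the receive side scheme:
\begin{enumerate}
\item[(i)] if $W$ has no ouroboros, then $P$ is $k$-safe on every mesh
      for every $k > 2c$;
\item[(ii)] if $W$ has an ouroboros, then on every sufficiently large
      mesh $P$ is not $k$-safe for any $k \leq c+K$;
\item[(iii)] in either case, for $k > 2c$, some execution completes on
      every mesh.
\end{enumerate}
\end{theorem}
\begin{proof}
A ring is a closed path that visits no process twice, so it already
has the shape of an ouroboros.  It remains to make it carry tiles.  We
spell the tiles by the steps of the ring, and let the position of a
process in the code record the steps that lead to it.  A checking
widget allows $c$ buffers of the process to be stolen only if this
record agrees with those of its neighbours on the ring.  A calibration
widget allows $k-c$ further buffers to be stolen, and no more.  An
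exchange widget disposes of the case $k<c$.

\medskip\noindent\emph{Spelling the tiles.}
For a unit vector $u=(u_1,u_2)$ of the grid and $z \in \{1,-2\}$, the
\myem{step} with direction $u$ and shift $z$ is $(6u_1+z,\,4u_2)$.
The eight steps form the set
\[
 D = \{(7,0),\ (4,0),\ (-5,0),\ (-8,0),\ (1,\pm4),\ (-2,\pm4)\},
\]
and $D \cap (-D) = \emptyset$.

A \myem{link} is a triple $(\tau,u,\tau')$ such that the tile $\tau'$
matches $\tau$ when placed next to it in direction $u$.  A link
$(\tau',u',\tau'')$ \myem{follows} it if $u' \neq -u$.  Number the
links from~1, choose $h \geq 2$ larger than their number, and let
$\ell=3h$.  The \myem{codeword} of the $i$th link consists of $\ell$
steps, all in the direction of the link, with shifts
\[
   (1,-2,1)^i\,(1,1,-2)^{h-i}.
\]
These shifts add up to zero, and their partial sums lie in
$\{-1,0,1,2\}$.  Call three consecutive steps with shifts $-2,1,-2$ a
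\myem{marker}.  In a concatenation of codewords, markers occur exactly
at the boundaries, where the middle step of the marker starts a new
codeword.

A word of $3\ell+1$ steps is \myem{legal} if it occurs in the
concatenated codewords of four links, each following the previous one.
A \myem{good cycle} is a cyclic sequence of distinct points
$v_0,\ldots,v_{r-1}$ of $\Zf^2$ such that each $v_{i+1}-v_i$ is a
step, and every $3\ell+1$ consecutive steps of the resulting periodic
sequence form a legal word.  It is \myem{chordless} if $v_j-v_i \in D$
only when $j \equiv i+1 \pmod r$.

\begin{property}\label{prop:cycle}
If there is a good cycle, then $W$ has an ouroboros.  If $W$ has an
ouroboros, then there is a chordless good cycle.
\end{property}
\begin{proof}
Every legal word contains a marker.  A legal word that begins with a
marker consists of one step followed by the codewords of three
successive links.  Hence the markers of a good cycle are exactly
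$\ell$ steps apart, and they cut the cycle into codewords of links,
each following the previous one.  A codeword with direction $u$ has
sum $\ell(6u_1,4u_2)$, and the codewords start at distinct points.
Thus the directions of the links trace a closed walk in the grid with
no repeated cell and no immediate reversal.  The tiles of the links
make it an ouroboros.

Conversely, concatenate the codewords of the links of an ouroboros.
Every $3\ell+1$ consecutive steps are legal.  The points visited have
the form $(6x+\sigma,4y)$, where $\sigma \in \{-1,0,1,2\}$ and $(x,y)$
runs in unit steps through the grid cycle magnified by the factor
$\ell$.  These points are distinct, so they form a good cycle.
Suppose that $v_j-v_i$ is the step with direction $u$ and shift $z$,
and write $\Delta$ for the differences of the parameters.  Then
$\Delta y=u_2$ and $6(\Delta x-u_1) = z-\Delta\sigma$.  The right side
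has absolute value at most~5, so $\Delta x=u_1$.  Since $\ell \geq 2$,
points of the magnified cycle that are adjacent in the grid are
consecutive on the cycle.  Finally, $j \equiv i-1$ is excluded because
$D \cap (-D)=\emptyset$.
\end{proof}

\medskip\noindent\emph{Recording the steps.}
Give the steps $a \in D$ distinct digits $[a] \in \{0,\ldots,7\}$, and
let $T=8^{3\ell}$.  Read a number $s \in \{0,\ldots,T-1\}$ in base~8
as a word of $3\ell$ steps, whose most significant digit is the last
step.  A step $a$ is \myem{allowed} at $s$ if this word followed by
$a$ is legal.  Appending $a$ and dropping the first step gives the
number
\[
   \varphi_a(s) = [a]\,T/8 + \lfloor s/8 \rfloor ,
\]
which is nondecreasing in $s$.  Let $N = D \cup (-D)$.  For $n \in N$
we define a nondecreasing threshold function $\theta_n$ by setting,
for $a \in D$,
\[
  \theta_a(s) = \varphi_a(s), \qquad
  \theta_{-a}(t) = \min\bigl(\{s<T : \varphi_a(s) \geq t\} \cup \{T\}\bigr).
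\]
For $s,t<T$, the inequality $s \geq \theta_{-a}(t)$ is equivalent to
$\varphi_a(s) \geq t$.  Therefore
\begin{equation}\label{eq:two}
  t=\varphi_a(s) \quad\Longleftrightarrow\quad
  t \geq \theta_a(s) \ \mbox{ and }\ s \geq \theta_{-a}(t).
\end{equation}
A message can certify only that its sender has advanced far enough.
By~(\ref{eq:two}), two such certificates suffice to enforce an
equality.

\medskip\noindent\emph{The code.}
The set $S$ consists of the eight steps and the offsets
\[
  f=(0,1), \qquad g_n=-f-n \quad (n \in N),
\]
\[
  \beta=(1,2), \qquad \gamma=(0,-2), \qquad \delta=(1,0), \qquad
  \bar\delta=-\delta .
\]
These 29 vectors are distinct, and $\beta+\gamma=\delta$.  Let
$E=24T+3$ and $c=17TE+E$.  The code $P$ is the concatenation of the
eight parts in Figure~\ref{fig:code}, where exponents denote
repetition.  Parts 1--5 form the checking widget, Parts 6 and~7 the
calibration widget, and Part~8 the exchange widget.

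\begin{figure}[ht]
\begin{center}
\fbox{\parbox{5.0in}{
\begin{enumerate}
\item $(\snd{f})^{TE}$.
\item For each round $s=0,\ldots,T-1$: first $\snd{g_n}$ for every $n
      \in N$, then $\snd{a}$ for every step $a$ allowed at $s$, then
      $(\rcv{f})^E$.
\item $(\snd{g_n})^{TE}$ for every $n \in N$.
\item For each round $s=0,\ldots,T-1$: first, for every $n \in N$, as
      many $\rcv{g_n}$ as bring their total to $\theta_n(s)+1$; then
      $(\snd{f})^E$.
\item All receives still needed to match the sends of Parts 1--4.
\item $\snd{\bar\delta}\ \rcv{\bar\delta}$.
\item $(\snd{\delta})^c\ (\snd{\delta}\ \snd{\beta})^K\ \snd{\gamma}\
      \rcv{\gamma}\ (\rcv{\delta})^{c+K}\ (\rcv{\beta})^K$.
\item $(\snd{\delta})^c\ (\snd{\bar\delta})^c\ (\rcv{\delta})^c\
      (\rcv{\bar\delta})^c$.
\end{enumerate}}}
\end{center}
\caption{The eight parts of the code $P$.\label{fig:code}}
\end{figure}

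The code divides into four \myem{epochs}: Parts 1--5, Part~6, Part~7,
and Part~8.  Every receive in $P$ comes after the matching send and
lies in the same epoch.

The messages sent in Parts 1, 3 and~4 are called \myem{ballast},
\myem{heavy} messages, and \myem{fillers}, respectively.  The messages
sent in Parts 2 and~6, and those with offset $\gamma$, are
\myem{light}.  A process is the destination of at most $TE$ ballast
messages, $16TE$ heavy messages, $TE$ fillers, and $24T+2<E$ light
messages.  The ballast and fillers for $v$ come from its \myem{helper}
$v-f$.  The helper receives its messages with offset $g_n$ from $v+n$.

\begin{property}\label{prop:cal}
Let $k \geq c$.  In a valid state, if a process $v$ in the first epoch
is full, then at least $c$ ballast, heavy, filler, and light messages
are in transit to $v$.
\end{property}
\begin{proof}
Process $v-\delta$ cannot leave Part~6, and $v+\delta$ cannot leave
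Part~7, without a message that $v$ has not yet sent.  Hence the only
other messages in transit to $v$ have offset $\beta$.  Suppose that
there are $j \geq 1$ of them.  The point $w=v+\gamma$ has the first
coordinate of $v$ and the second coordinate of $v-\beta$, so it is in
the mesh.  Since $w=(v-\beta)+\delta$, process $v-\beta$ has sent at
least $c+j$ messages to $w$.  None has been received, because $w$ must
first receive the message with offset $\gamma$ from $v$.  Thus $j \leq
k-c$.
\end{proof}

\begin{property}\label{prop:full}
Let $k \geq c$, and let $v$ be a full process in the first epoch in a
valid state.
\begin{enumerate}
\item[(a)] Process $v$ is in Part 1 or~2.
\item[(b)] The helper of $v$ exists and has sent a filler.
\item[(c)] Every process $v-g_n$ exists and has sent a heavy message.
\item[(d)] If $v$ is at the send of a step in round $s$, then its
      helper has completed the receives of round $s$ of Part~4.
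\end{enumerate}
\end{property}
\begin{proof}
By Property~\ref{prop:cal}, more than $c-E=17TE$ ballast, heavy, and
filler messages are in transit to $v$.  They fall into 18 groups of at
most $TE$ messages: the ballast, the fillers, and the heavy messages
of each offset $g_n$.  So each group has a message in transit.  Since
all ballast is received in Part~2, this proves (a), (b) and~(c).
In~(d), only $(T-s)E$ ballast messages remain, so more than $sE$
fillers have been sent.
\end{proof}

\begin{property}\label{prop:epoch}
If $k>2c$, then all members of a ring in a dead state are in the first
epoch, and some member is at a send.
\end{property}
\begin{proof}
By Lemma~\ref{lem:ring}(a), a process at a receive waits for a process
at an earlier position of $P$.  So some member is at a send.  No
process waits for one in a later epoch, so all members are in the same
epoch.  Also, the current events of the members cannot all have the
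same offset $a$.  Such a ring would contain a displacement $a$
followed by a displacement $-a$, contrary to Lemma~\ref{lem:ring}(c).
This excludes Part~6.  A process in Part~8 has load at most $2c<k$, so
Lemma~\ref{lem:ring}(b) excludes Part~8.

Suppose that the ring lies in Part~7.  By Lemma~\ref{lem:ring}(a), a
member at $\rcv{\beta}$ could be waited for only by a member at
$\snd{\beta}$.  By~(c), there is thus no member at $\rcv{\beta}$.
Likewise, a member at $\rcv{\delta}$ could be waited for only by a
member at $\snd{\delta}$ or $\snd{\beta}$, and (c) leaves only
$\snd{\beta}$.  The first coordinate increases by one when we leave a
member at $\snd{\delta}$ or $\snd{\beta}$, decreases by one when we
leave a member at $\rcv{\delta}$, and is otherwise unchanged.  As the
ring is closed, no member is at $\snd{\delta}$, and every member at
$\snd{\beta}$ waits for one at $\rcv{\delta}$.  The latter waits for a
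member before $\snd{\gamma}$, which must again be at $\snd{\beta}$.
So if these operations occur at all, they alternate around the ring.
This is impossible because $\beta-\delta \neq 0$.  Hence the ring uses
only the offset $\gamma$, which we have already excluded.
\end{proof}

\medskip\noindent\emph{A deadlock yields an ouroboros.}
Let $k>2c$, suppose that an execution deadlocks on some mesh, and take
a ring in its last state.  By Property~\ref{prop:epoch} and
Lemma~\ref{lem:ring}(b), the ring lies in the first epoch and has a
full member $v$.  By Property~\ref{prop:full}(a) and~(b), $v$ is in
Part 1 or~2 and all of its ballast has been sent.  The only receives
in these parts are those of the ballast, so $v$ is at a send, and the
next member is full as well.  By induction, all members are full and
are at sends of Part 1 or~2.  None of these sends has offset $f$ or
$g_n$, by Property~\ref{prop:full}(b) and~(c) applied to its receiver.
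Hence each member $v$ is in some round $s(v)$ of Part~2, at the send
of a step allowed at $s(v)$.

Let $v$ wait for $w=v+a$.  By Property~\ref{prop:full}(d), the helper
of $v$ has received at least $\theta_a(s(v))+1$ messages from $w$,
which has sent it exactly $s(w)+1$.  Thus $s(w) \geq \theta_a(s(v))$.
In the same way, the helper of $w$ shows that $s(v) \geq
\theta_{-a}(s(w))$.  By~(\ref{eq:two}), $s(w)=\varphi_a(s(v))$.
Iterating this equality around the ring shows that $s(v)$ spells the
$3\ell$ steps that precede $v$ in the periodic sequence of steps.  The
step leaving $v$ is allowed at $s(v)$, so the ring is a good cycle.
By Property~\ref{prop:cycle}, $W$ has an ouroboros.  This proves~(i).

\medskip\noindent\emph{An ouroboros yields a deadlock.}
First let $k<c$, and take two processes that differ by $\delta$.  In a
completing execution, consider the first message of Part~8 that one of
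them receives from the other.  The receiver has by then sent $c$
messages of Part~8 to the other process, and all of them are in
transit.  This exceeds the capacity, so no execution completes on a
mesh of side at least two.

Now let $c \leq k \leq c+K$, and let $R$ be a chordless good cycle.
Say that a process is of class $i$ if its second coordinate is
congruent to $i$ modulo~4.  In any sufficiently large mesh we may
place $R$ so that its points are of class~0 and have distance more
than~8 from the boundary.  Steps preserve the class, the offset $f$
raises it by one, and the offsets $g_n$ lower it by one.  For $v \in
R$, let $s(v)$ spell the $3\ell$ steps that precede $v$.  We construct
the beginning of an execution in five stages, buffering every send.

\begin{enumerate}
\item Every process executes Part~1.

\item Every $v \in R$ advances until it is at the send, in round
      $s(v)$, of the step to its successor on $R$.  Every other
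      process executes Parts 2 and~3.  No filler has been sent, so all
      loads stay below $c$.  The load of $v \in R$ is now
      \[
        (T-s(v))E+16TE+\lambda_v \;=\; c-(s(v)+1)E+\lambda_v ,
      \]
      where $\lambda_v<E$ counts its light messages.

\item The processes of classes 1 and~2 execute Part~4.  They receive
      from classes 2 and~3, which have completed Part~3.  Their
      fillers go to processes that hold no ballast, so the loads stay
      below $c$.  Then the processes of class~2 execute Parts 5 and~6.
      The messages they need come from classes 1, 2 and~3 and are
      available.  Their pools are now empty.

\item For every $v \in R$, the process $v-\beta$, which is of class~2,
      executes $(\snd{\delta})^c(\snd{\delta}\ \snd{\beta})^{k-c}$.
      This puts $k$ messages in the empty pool of $v+\gamma$, and
      raises the load of $v$ to $k-(s(v)+1)E+\lambda_v$.

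\item For every $v \in R$, the helper of $v$, which is of class~3,
      executes Part~4 until it has sent $(s(v)+1)E-\lambda_v$ fillers.
      For this it needs $\theta_n(s(v))+1$ messages from each process
      $v+n$, $n \in N$.  If $v+n \notin R$, that process has sent it
      $T+TE \geq T+1$ messages.  If $v+n \in R$, it has sent
      $s(v+n)+1$.  Since $R$ is chordless, $v+n$ is then the successor
      of $v$ if $n \in D$, and the predecessor if $n \in -D$.  In both
      cases $s(v+n) \geq \theta_n(s(v))$ by~(\ref{eq:two}).
\end{enumerate}

Every member of $R$ is now full and is at a send to another member.
None of them can ever move again, so every continuation deadlocks.
This proves~(ii).

For~(iii), let all processes execute Part~1, then Part~2, and so on
through Part~5.  Ballast and fillers are never in transit together, so
the loads stay below $c$.  By Property~\ref{prop:epoch}, no
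continuation deadlocks.
\end{proof}

\begin{corollary}\label{cor:undec}
For every $d \geq 2$, MBSP with receive side buffers is
$\Pi^0_1$-complete, even for codes with offsets in one fixed set of 29
vectors.  The side of the smallest mesh on which such a code fails to
be $k$-safe is not bounded by any computable function of $L$ and $k$.
\end{corollary}
\begin{proof}
Safety on one mesh is decidable, so the problem is in $\Pi^0_1$.
Apply Theorem~\ref{thm:main} with $K=c+1$ and $k=2c+1$.  Then $P$ is
$k$-portable if and only if $W$ has no ouroboros, and hardness follows
from Theorem~\ref{thm:ouro}.  For $d>2$, pad the offsets with zeros,
so that a mesh splits into independent planes.  A computable bound on
the side would make the problem decidable.
\end{proof}

\subsection{The Mesh Buffer Allocation Problem}

One might still hope to allocate somewhat more than the optimum, for
example $\kappa(P)^2$ or $2^{\kappa(P)}$ buffers.  The gap in
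Theorem~\ref{thm:main} rules this out.

\begin{corollary}\label{cor:approx}
Let $d \geq 2$, and let $g$ be a computable function.  In the receive
side scheme, no algorithm returns a number $r$ with $\kappa(P) \leq r
\leq g(\kappa(P))$ for every code $P$ with finite $\kappa(P)$, even if
the offsets are restricted as in Corollary~\ref{cor:undec}.
\end{corollary}
\begin{proof}
We may assume that $g$ is positive and nondecreasing.  Given $W$,
compute $c$, and construct $P$ with $K=g(2c+1)$.  For large $k$ no
process is ever full, so $\kappa(P)$ is finite by
Property~\ref{prop:epoch} and Lemma~\ref{lem:ring}(b).  If $W$ has no
ouroboros, then $\kappa(P) \leq 2c+1$ and $r \leq K$.  If it has one,
then $r \geq \kappa(P) > K$.  The algorithm would thus decide the
ouroboros problem.
\end{proof}

The same proof applies if $\kappa(P)$ is replaced by the least $k$
such that $P$ is $k'$-portable for every $k' \geq k$.

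\subsection{Meshes of Dimension One}

The second dimension is necessary for these results.

\begin{theorem}\label{thm:line}
For $d=1$ and receive side buffers, MBSP is decidable and $\kappa(P)$
is computable.
\end{theorem}
\begin{proof}
Describe a state on the mesh of side $m$ by a word of length $m$ over
$\{1,\ldots,L+1\}$.  Each letter gives the position of one process in
the code, and $L+1$ means that the process has finished.  Whether a
word describes a valid state without a move is determined by
conditions on the letters, and the ends of the word, within distance
$2\rho$ of each position.  The state is dead if, in addition, some
letter differs from $L+1$.  Hence the dead states of all meshes form a
regular language, for which an automaton can be constructed.  By
Lemma~\ref{lem:meet}, $P$ is $k$-portable if and only if this language
is empty.
\end{proof}

\section{Buffer Allocation on Meshes with Send Side or Channel Buffers}

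In these two schemes every pool has a single sender, and no buffer can
be stolen.  We first treat one system, for which the send side case
was conjectured in~\cite{BPW} and the channel case was proved there.

\begin{theorem}\label{thm:single}
In the send side and channel schemes, the safety of a system under a
given buffer assignment can be decided in linear time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:trap} it suffices to simulate one execution.  A move
concerns one message, and any move that it newly enables involves the
sender or the receiver of that message.  Thus a queue of processes to
be examined yields constant work per process and per move.
\end{proof}

To treat all meshes at once, we look for a finite trap in the infinite
mesh.  This search is a game.  A \myem{bounding game} is played on a
finite directed graph whose arcs have weights in $\Zf^d$, and in which
every vertex has an outgoing arc.  Each vertex belongs to Player~1 or
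Player~2, and its owner chooses the next arc.  Player~1 wins an
infinite play if the total weights of its prefixes form a bounded set.

\begin{theorem}[{Jurdzi\'nski, Lazi\'c and Schmitz~\cite[Lemma~3.1]{JLS}}]
\label{thm:jls}
Suppose that Player~1 wins a bounding game with $V$ vertices and
weights of maximum norm at most $\rho$, where $\rho \geq 1$.  Then she
has a strategy that keeps the maximum norm of the total weight at most
$(4V\rho)^{2(d+2)^3}$ throughout every play.
\end{theorem}

\begin{theorem}\label{thm:cutoff}
Let $P$ be a stencil code of dimension $d$, length $L$ and radius
$\rho$, and let
\[
  B=(24L^3\rho)^{2(d+2)^3}, \qquad m_0=2(B+\rho)+1 .
\]
In the send side and channel schemes, $P$ is $k$-portable if and only
if an arbitrarily chosen execution with capacities $k$ completes on
the mesh of side $m_0$.  Hence MBSP and MBAP are solvable in every
dimension, and for fixed $d$ in time polynomial in $L$ and $\rho$.
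\end{theorem}
\begin{proof}
We may assume that $k \leq L$.  Let $a_i$ be the offset of the $i$th
operation of $P$, and let $i^*$ be the position of the matching
operation.  The infinite mesh has the events $(v,i)$ for all $v \in
\Zf^d$ and $1 \leq i \leq L$.  We define its traps by the same
conditions (T1)--(T3).

\begin{property}\label{prop:lift}
If $P$ is not $k$-safe on some mesh, then the infinite mesh has a
finite trap.
\end{property}
\begin{proof}
By Lemma~\ref{lem:trap} the finite mesh has a trap $X$.  Let $X'$
consist of all $(v,i)$ such that $(v,j) \in X$ for some $j \leq i$.
The added events satisfy (T1).  If the predecessor of an event in the
finite mesh is in $X$, then its predecessor in the infinite mesh is in
$X'$.  Matching events are the same in both meshes.  So each event of
$X$ still satisfies its condition, and $X'$ is a trap.
\end{proof}

In our game Player~1 claims that an event belongs to a trap, and
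selects the condition that justifies the claim.  Player~2 selects
which of the events required by that condition is examined next.  The
total weight is the location of the current process.  Player~1 owns
the vertices $[i]$ and $[i,j,r]$, and Player~2 owns the vertices
$\langle i\rangle$ and $\langle i,j,r\rangle$, where $0 \leq j<i \leq
L$ and $0 \leq r \leq k$.  The vertex $[i,j,r]$ stands for the claim
that at least $r$ of the first $j$ operations are sends in the pool of
operation $i$ whose receives are in the trap.  The arcs are as
follows, with weight zero unless stated otherwise.
\begin{enumerate}
\item From $[i]$ there is an arc to $[i-1]$ if $i>1$, an arc of weight
      $-a_i$ to $[i^*]$ if operation $i$ is a receive, and an arc to
      $\langle i\rangle$ if it is a send with $i^*>1$.
\item From $\langle i\rangle$ there is an arc of weight $a_i$ to
      $[i^*-1]$ and an arc to $[i,i-1,k]$.
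\item The vertex $[i,j,0]$ has a loop.  For $j,r>0$ there is an arc
      from $[i,j,r]$ to $[i,j-1,r]$, and also one to $\langle
      i,j,r\rangle$ if operation $j$ is a send in the same pool as
      operation $i$.
\item From $\langle i,j,r\rangle$ there is an arc of weight $a_j$ to
      $[j^*]$ and an arc to $[i,j-1,r-1]$.
\end{enumerate}
We keep only those vertices of Player~2 that have an incoming arc.  A
vertex of Player~1 that has no outgoing arc receives a loop whose
weight is a unit vector, so she loses there.  The game has at most
$6L^3$ vertices.

\begin{property}\label{prop:game}
If the infinite mesh has a finite trap, then it has a trap whose
processes lie in $[-B,B]^d$.
\end{property}
\begin{proof}
Translate the finite trap $X$ so that it contains an event $(0,i_0)$,
and start the game at $[i_0]$.  By following (T1)--(T3), Player~1 can
keep all her claims true for $X$, with the total weight as the current
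process.  She then never reaches a losing loop, and the total weight
is always a process with an event in $X$.  So she wins.  By
Theorem~\ref{thm:jls} she has a strategy that keeps the total weight
in $[-B,B]^d$.

Let $Y$ be the set of events $(v,i)$ such that some play consistent
with this strategy visits $[i]$ with total weight $v$.  It contains
$(0,i_0)$.  Consider such a visit.  If the strategy moves to $[i-1]$
by the first kind of arc, then $(v,i)$ satisfies (T1) for $Y$.  If it
moves to $[i^*]$ by the second kind, then $(v,i)$ satisfies (T2).
Suppose that it moves to $\langle i\rangle$.  The first option of
Player~2 shows that $(v+a_i,i^*-1) \in Y$.  If instead he always takes
his second option, the play must reach a vertex with $r=0$, since it
cannot end in a losing loop.  On the way it visits vertices $\langle
i,j,r\rangle$ for $k$ distinct values of $j$.  At each of them his
first option shows that $(v+a_j,j^*) \in Y$.  Thus $(v,i)$ satisfies
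(T3), and $Y$ is a trap.
\end{proof}

Suppose that $P$ is not $k$-portable.  By the two properties there is
a trap in $[-B,B]^d$.  Identify the mesh of side $m_0$ with
$[-B-\rho,B+\rho]^d$.  The processes in $[-B,B]^d$ omit no operation,
so this set of events is also a trap of that mesh.  By
Lemma~\ref{lem:trap}, no execution on it completes.  Conversely, if
$P$ is $k$-portable, every execution on it completes.  The mesh has at
most $Lm_0^d$ events, so Theorem~\ref{thm:single} gives the time
bound.
\end{proof}

\section{Buffer Allocation on Meshes with Ordered Admission}

By Theorem~\ref{thm:main}(iii), our hard codes can always complete
with $2c+1$ buffers.  They deadlock only because a receiver gives its
buffers to whichever messages arrive first.  We now let the receiver
choose.

An \myem{admission list} for a process is an ordering of the messages
addressed to it.  Under \myem{ordered admission}, a message may be
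buffered only after all messages before it on the list have been sent.
Receives and rendezvous are not restricted.  The \myem{reverse} of a
system is obtained by reversing the order of events in each process
and exchanging sends with receives.  Reversal is used in~\cite{BPW} to
compute nonblocking assignments.

\begin{theorem}\label{thm:lists}
For a system with a receive side buffer assignment, the following are
equivalent.
\begin{enumerate}
\item[(a)] Some execution completes.
\item[(b)] There are admission lists under which every execution
      completes.
\item[(c)] The reverse system is safe in the send side scheme with the
      same capacities.
\end{enumerate}
These conditions can be tested, and the lists found, in linear time.
\end{theorem}
\begin{proof}
The complement of a state is a state of the reverse system with the
same messages in transit.  The receiver of a message becomes its
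sender, so the loads are also the same.  Hence the completing
executions of the two systems are the reverses of one another.  By
Lemma~\ref{lem:trap}, (a) is equivalent to~(c), and
Theorem~\ref{thm:single} finds a completing execution in linear time.
Clearly (b) implies~(a).

Assume~(a), fix a completing execution, and list the messages for each
receiver in the order in which this execution sends them.  Let $X$ be
an incomplete state reached under these lists, and let $Y$ be the last
state of the fixed execution that is contained in $X$.  Consider the
move that follows $Y$.  If it is a receive or a rendezvous, then the
part of it that is missing from $X$ is a move at $X$.  Otherwise it is
the buffered send of a message $\mu$ to some process $v$, and $\mu$ is
unsent in $X$.  All messages before $\mu$ on the list of $v$ are sent
in $Y$, hence in $X$.  Every message in transit to $v$ in $X$ was
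buffered while $\mu$ was unsent, so it precedes $\mu$ on the list.  It
is therefore in transit in $Y$ as well.  Since $v$ is not full in $Y$,
it is not full in $X$, and $\mu$ may be buffered.  Thus $X$ admits a
move.
\end{proof}

\begin{corollary}\label{cor:lists}
Given a stencil code, one can compute the least $k$, if any, such that
every mesh has admission lists that make $k$ receive side buffers per
process safe.  For fixed $d$ the time is polynomial in $L$ and $\rho$.
No rule for deciding which messages to buffer succeeds on every mesh
with fewer buffers.
\end{corollary}
\begin{proof}
Reverse the word $P$, and replace each $\snd{a}$ by $\rcv{(-a)}$ and
each $\rcv{a}$ by $\snd{(-a)}$.  On every mesh the new code defines
the reverse system.  Apply Theorem~\ref{thm:cutoff} to it, and use
Theorem~\ref{thm:lists}.  With fewer buffers, condition~(a) fails on
some mesh.
\end{proof}

\section{Conclusion}

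For one communication graph, the placement of the buffers determines
whether safety can be verified efficiently.  For a program that must
run on machines of every size, it determines whether safety can be
verified at all.  With receive side buffers, the requirement of a
two-dimensional stencil code can be neither computed nor approximated.
With send side buffers, channel buffers, or ordered admission, it can
be computed exactly.  In the table below, $\mathbf{P}$ means
polynomial time in $L$ and $\rho$ for each fixed dimension.

\begin{center}
\begin{small}
\begin{tabular}{|l||c|c|} \hline
Buffer placement & \myem{MBSP} & \myem{MBAP} \\ \hline\hline
Receive, $d \geq 2$ & $\Pi^0_1$-complete & no computable approximation \\ \hline
Receive, $d=1$ & decidable & computable \\ \hline
Receive, ordered admission & $\mathbf{P}$ & $\mathbf{P}$ \\ \hline
Send & $\mathbf{P}$ & $\mathbf{P}$ \\ \hline
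Channel & $\mathbf{P}$ & $\mathbf{P}$ \\ \hline
\end{tabular}
\end{small}
\end{center}

Several cases remain open.  Our reduction uses radius~8 and lets $k$
grow with the instance, so it does not cover nearest neighbour codes
or a fixed value of $k$.  We have not treated meshes with wrap-around,
or the mixed scheme of~\cite{BPW}, in which a message may be buffered
at either end.  The exponent in Theorem~\ref{thm:cutoff} is large, and
a smaller one would be needed in practice.

\subsection{Strategies for Certifying Buffer Requirements}

By Corollary~\ref{cor:undec}, checking meshes up to a computable size
cannot in general certify a receive side allocation, even if every
execution on those meshes is explored.  A system that needs an exact
guarantee can instead charge each message to its sender, or let each
receiver follow an admission list computed for the mesh at hand.

Both strategies extend to a code that is repeated in a time-stepping
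loop.  If one iteration has a completing execution, then so does any
number of iterations, performed one after the other.  By
Lemma~\ref{lem:trap} and Theorem~\ref{thm:lists}, the value of $k$
computed for one iteration therefore suffices for every mesh and every
number of time steps.

\end{document}
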